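# The Optimal Approximation Rate for Disease Outreach in a Linear Model of an Aging Population

Claude

*Autonomous unpublished manuscript*

## Abstract

An outreach campaign must divide a limited budget among age groups so as to minimize disease burden over $T$ time steps. The known guarantee for this task in the MCF-SIS model concerns the cases averted. We determine the optimal exponential rate for approximating the burden itself, when susceptible counts are treated as fixed and agents age by one group per step. Suppose that outreach can cure at most a fraction $u<1$ of the agents who would otherwise stay infected. There is a constant $\theta^*(u)>1$ such that the ratio $\theta^{T+1}$ is achievable in polynomial time for every $\theta>\theta^*$ and is NP-hard to achieve for every $\theta<\theta^*$. The lower bound holds both for a constant population with a finite list of uncertain scenarios, and for known parameters with time-varying births and migration. For $u\le 0.95$ we show that $\theta^*=\sqrt{2\sigma-1}$, where $\sigma$ is Specht's ratio, the rate obtained by direct use of geometric programming. As $u\to1$ this formula stays asymptotically correct but ceases to be exact.

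## Introduction

Campaigns against diseases such as tuberculosis run for many years, and the people they target grow older along the way. Wilder, Suen, and Tambe (2018) capture this in the MCF-SIS model. Their goal is to minimize the total person-years of disease $F$ by raising age-specific clearance rates under a budget. Their algorithm, DOMO, uses continuous submodularity to obtain a $1-1/e-\epsilon$ fraction of the best possible reduction in $F$.

This guarantee can leave the burden far from optimal. It allows more than a third of the avoidable burden to remain, and the status quo burden can be exponentially larger in $T$ than the optimum. We ask how well an efficient algorithm can approximate $F$ itself.

A natural tool is geometric programming, which solves related allocation problems exactly when costs are convex in logarithmic coordinates (Preciado et al. 2014; Zhao, Ogura, and Sugimoto 2020). Wilder et al. note that it does not apply to their budget, which is concave in these coordinates. One can still replace each concave cost by its chord (Falk and Soland 1969). This gives the ratio $\sigma^T$, where $\sigma$ is the constant in the reverse arithmetic-geometric mean inequality of Specht (1960). It is the best bound we know how to get from existing tools, and it makes no use of aging.

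We show that aging changes the answer, and we make three contributions. All concern the linear formulation of Wilder et al. with age groups and a single budget.

*First*, we give an algorithm, ALTO (ALternating Targeted Outreach), which achieves the ratio $\theta^{T+1}$ for every $\theta$ above a constant $\theta^*$. An infected agent passes through consecutive ages, so a shortfall at one age can be repaid at the next. Because costs are concave, this uneven spending saves money.

Our *second* contribution is to evaluate $\theta^*$. It equals $\sqrt{2\sigma-1}$ when $u\le0.95$, and it always lies between $\sqrt{2\sigma-1}$ and $2\sqrt\sigma$. For strong interventions, aging thus reduces the rate to about its square root.

Our *third* and main contribution is a matching lower bound for every $u$. Unless P = NP, no polynomial-time algorithm achieves a base below $\theta^*$. Either parameter uncertainty or time-varying demography is enough to force this.

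## MCF-SIS in an aging population

There are $n$ age groups. At time $t$, group $j$ has $N_j^t$ agents, with $S_j^t$ susceptible and $I_j^t$ infected. Given a contact matrix $\beta$, death rates $\mu,d$, clearance rates $\nu$ and infected arrivals $\tilde I^t$, we have $I_1^{t+1}=\tilde I_1^t$ and

$$I_{j+1}^{t+1}=S_j^t(1-\mu_j)\sum_i\beta_{ji}\frac{I_i^t}{N_i^t}+(1-\nu_j)(1-d_j)I_j^t+\tilde I_{j+1}^t. \tag{1}$$

Susceptible agents may enter by birth or migration. As in the matrix formulation of Wilder et al., $S^t$ and $N^t$ are inputs which do not depend on $\nu$.

**Optimization formulation:** We minimize $F=\sum_{t=1}^T\sum_jI_j^t$ subject to $L\le\nu\le U$ and $\sum_j(\nu_j-L_j)\le K$. In the stochastic problem, $F$ is the expected burden over an explicitly listed finite distribution of scenarios, which share $L$, $U$ and $K$. Inputs are rational, $T$ is given in unary, and OPT denotes the minimum.

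**Interventions:** Fix a rational $u\in(0,1)$, and consider instances with $U_j-L_j\le u(1-L_j)$ for all $j$. We use the variables

$$c_j=1-L_j,\qquad w_j=\frac{1-\nu_j}{c_j}\in[1-u,1].$$

An allocation $w$ has burden $F(w)$ and spends $\mathrm{cost}(w)=\sum_jc_j(1-w_j)$. Define

$$\Lambda=\ln\frac1{1-u},\qquad \kappa=\frac u\Lambda,\qquad \sigma=\kappa e^{1/\kappa-1}>1.$$

The constant $\sigma$ is Specht's ratio for the interval $[1-u,1]$. For $z\in[0,\Lambda]$,

$$e^{-z}\le1-\kappa z\le\sigma e^{-z}. \tag{2}$$

The middle term is the chord of the left side. It is also the tangent to the right side at $z^*=1/\kappa-1\in(0,\Lambda)$. Hence the second inequality holds for all real $z$, with equality at $z^*$.

## Algorithmic approach

Expanding (1) writes $F$ as a sum over *paths* of at most $T$ steps, each with a nonnegative coefficient. An aging step from $j$ to $j+1$ contributes a factor proportional to $w_j$. A transmission step contributes a factor independent of $w$. Hence $\ln F(e^{-z})$ is convex and $T$-Lipschitz in $\|z\|_\infty$ (we ignore the trivial case $F\equiv0$). We start from the convex program

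$$\min\ \ln F(e^{-z})\quad\text{s.t.}\quad\kappa\sum_jc_jz_j\le K,\qquad 0\le z_j\le\ln\frac{c_j}{1-U_j}. \tag{3}$$

By the first inequality in (2), this is a relaxation, so its solution has $F(e^{-z})\le\mathrm{OPT}$. The allocation $e^{-z}$ may overspend. Taking $w_j=1-\kappa z_j$ restores feasibility and loses at most $\sigma$ per step, which is the benchmark $\sigma^T$.

To do better, we measure the loss over an interval $J$ of ages:

$$\Delta_J(w)=\prod_{j\in J}w_je^{z_j}.$$

For $\theta\ge1$, call $w$ *$\theta$-close* to $z$ if $\Delta_J(w)\le\theta^{|J|+1}$ for every interval $J$.

**Lemma 1.** *If $w$ is $\theta$-close to $z$, then $F(w)\le\theta^{T+1}F(e^{-z})$.*

*Proof.* A path with $h$ transmission steps has at most $T-h$ aging steps, which form at most $h+1$ intervals. Its weight grows by a factor of at most $\theta^{(T-h)+(h+1)}$. $\square$

Close allocations can be described by one number per age. For $z\in[0,\Lambda]^m$ and *levels* $r_0,\dots,r_m\in[1,\theta]$, let

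$$w_j(r)=\min\Big\{1,\ \theta e^{-z_j}\frac{r_j}{r_{j-1}}\Big\}. \tag{4}$$

**Lemma 2.** *Each $w(r)$ is $\theta$-close to $z$ and satisfies $w(r)\ge e^{-z}$. Conversely, if $w\in(0,1]^m$ is $\theta$-close to $z$, then $w\le w(r)$ for some levels $r$.*

*Proof.* The ratios $r_j/r_{j-1}$ telescope over an interval, and any ratio of two levels lies in $[1/\theta,\theta]$. This proves the first claim.

For the converse we use a multiplicative form of the queueing recursion of Lindley (1952). Set $r_0=1$ and $r_j=\max\{1,\ r_{j-1}w_je^{z_j}/\theta\}$. By induction, $r_j$ is the maximum of $1$ and the values $\Delta_J(w)/\theta^{|J|}$ over intervals $J$ ending at $j$. Thus $r_j\le\theta$, and the recursion gives $w_j\le w_j(r)$. $\square$

Call $\theta$ *admissible* if, for every $m$, every positive $c\in\mathbb R^m$ and every $z\in[0,\Lambda]^m$, some levels $r$ satisfy

$$\mathrm{cost}(w(r))\le\kappa\sum_jc_jz_j. \tag{5}$$

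Constant levels show that $\sigma$ is admissible, and increasing $\theta$ preserves admissibility. Writing $r_j=\theta^{q_j}$ with $q_j\in[0,1]$ shows that the minimum of the left side of (5) is continuous in $(\theta,c,z)$. So there is a least admissible value, which we call $\theta^*=\theta^*(u)$.

## The ALTO algorithm

Fix a target $\theta>\theta^*$ and a rational $\theta_1\in(\theta^*,\theta)$. Let $\Gamma$ be a finite rational grid from $1$ to $\theta_1$ whose consecutive points have ratio at most $\theta_1/\theta^*$.

**Algorithm 1** ALTO

1. Solve (3) to obtain $z$.
2. Using $\theta_1$ in (4), find levels $r\in\Gamma^{n+1}$ which minimize $\mathrm{cost}(w(r))$.
3. Return $\nu_j=1-c_jw_j(r)$.

**Theorem 1.** *For fixed $u$ and $\theta>\theta^*(u)$, ALTO runs in polynomial time and returns a feasible allocation with $F\le\theta^{T+1}\,\mathrm{OPT}$, in both the deterministic and the stochastic problem.*

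*Proof.* Recurrence (1) evaluates $F$ and its gradient in polynomial time. The ellipsoid method therefore finds a feasible $z$ for (3) with $F(e^{-z})\le(\theta/\theta_1)\,\mathrm{OPT}$. By solving slightly more accurately and rounding $z$ down, we may take $e^{-z}$ to be rational. The cost at age $j$ depends only on $(r_{j-1},r_j)$, so Step 2 is a shortest path problem with $O(n|\Gamma|^2)$ arcs.

Take levels $r$ satisfying (5) for $\theta^*$, and round each down to a point $r'_j\in\Gamma$. Then $\theta_1r'_j/r'_{j-1}\ge\theta^*r_j/r_{j-1}$, so Step 2 finds an allocation of cost at most $\kappa\sum_jc_jz_j\le K$. By Lemma 2, this allocation respects $U$ and is $\theta_1$-close to $z$. Lemma 1 completes the proof. $\square$

**Evaluating the rate:** We now compute $\theta^*$.

**Theorem 2.** *Let $\alpha=\kappa\ln\frac e{2\kappa}$, which lies in $(0,\frac12]$ and tends to $0$ as $u\to1$. For every $u$,*

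$$\sqrt{2\sigma-1}\ \le\ \theta^*\ \le\ \sqrt{\frac{2\sigma}{1-\alpha}}.$$

*The lower bound is an equality for $u\le0.95$. It is strict for all $u$ sufficiently close to $1$.*

*Proof.* **Lower bound.** Let $\theta>1$ be admissible, and take $c_j=1$ and $z_j=z^*$ for all $j$. Then (5) implies $m\sigma\le\theta\sum_jr_j/r_{j-1}$. By convexity of the exponential, every $x\in[1/\theta,\theta]$ satisfies

$$x\le\frac{\theta+\theta^{-1}}2+\frac{\theta-\theta^{-1}}{2\ln\theta}\ln x.$$

Apply this to each $r_j/r_{j-1}$. The logarithms telescope to at most $\ln\theta$, so letting $m\to\infty$ gives $\sigma\le(\theta^2+1)/2$.

**Equality for $u\le0.95$.** Let $\theta=\sqrt{2\sigma-1}$. To prove (5), it suffices to find random levels with $\mathbb E\,w_j\ge1-\kappa z_j$ for every $j$.

Draw $r_0$ uniformly from $\{1,\theta\}$. At age $j$, depending only on $z=z_j$, either *keep* the level or *swap* it for the other one. Every $r_j$ is then uniform, and the two moves give

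$$\mathbb E\,w_j=\min\{1,\theta e^{-z}\}\qquad\text{and}\qquad\mathbb E\,w_j=\tfrac12\big(e^{-z}+\min\{1,\theta^2e^{-z}\}\big).$$

If $\theta^2e^{-z}\le1$, swapping gives $\sigma e^{-z}$, which suffices by (2). Otherwise it gives $(1+e^{-z})/2$. This suffices when $\phi(z)\le2\kappa$, where $\phi(z)=(1-e^{-z})/z$ decreases from $\phi(0)=1$. So for $\kappa\ge1/2$ we always swap: the policy simply favors either the odd or the even ages.

For $\kappa<1/2$, put $z_0=\ln(2\theta-1)$ and suppose that

$$\phi(z_0)\le2\kappa. \tag{6}$$

Swapping then handles all $z\ge z_0$. On $[0,z_0]$ we have $\theta e^{-z}>1/2>\kappa$, so $\theta e^{-z}+\kappa z$ is decreasing. At $z_0$ it equals $(1+e^{-z_0})/2+\kappa z_0\ge1$. Hence keeping handles all $z\le z_0$.

It remains to check (6). Since $\sigma$ decreases with $\kappa$, the value $\phi(z_0)$ increases with $\kappa$. At $\kappa=0.5,\ 0.4,\ 0.35$ it equals $0.7929\ldots,\ 0.6896\ldots,\ 0.6306\ldots$. These values prove (6) on $[0.4,0.5]$, $[0.35,0.4]$ and $[0.316,0.35]$, respectively. Finally, $u\le0.95$ implies $\kappa>0.317$.

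**Upper bound.** Let $\theta^2=2\sigma/(1-\alpha)$ and $\gamma=\ln\theta$. We mix two processes.

- With probability $1-\alpha$, use the process above, keeping when $z_j\le\gamma$ and swapping otherwise.
- With probability $\alpha$, draw $\ln r_0$ uniformly from $[0,\gamma)$. When $\gamma<z_j<2\gamma$, add $z_j-\gamma$ to the logarithm of the level, modulo $\gamma$. Otherwise keep the level. This is a form of systematic sampling (Madow 1949).

For $z\le\gamma$, both processes give $w_j=1$. For $z\ge2\gamma$, the first contributes at least $(1-\alpha)\theta^2e^{-z}/2=\sigma e^{-z}$ to $\mathbb E\,w_j$. In between, $w_j=1$ whenever the level rises, so

$$\mathbb E\,w_j\ge\frac{1-\alpha}2+\alpha\Big(2-\frac z\gamma\Big).$$

The right side is affine in $z$, so we compare it with $1-\kappa z$ at the endpoints. At $z=2\gamma$ it equals $\sigma e^{-2\gamma}$, and (2) applies. At $z=\gamma$ we need $2\kappa\gamma\ge1-\alpha$, which holds because $2\kappa\gamma\ge\kappa\ln(2\sigma)=1-\alpha$.

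**Strictness near $u=1$.** Let $\theta=\sqrt{2\sigma-1}$ and $a=\theta^2e^{-z^*}$. For small $\kappa$ we have $\ln(2\theta)\le z^*$, so we may take

$$z=(z^*,z^*,\ln(2\theta),z^*,z^*),\qquad c=\big(\tfrac1{2a},\tfrac1a,1,\tfrac1a,\tfrac1{2a}\big).$$

Since $\theta^2\le2\sigma$, inequality (5) would give

$$\sum_jc_jw_j\ge\frac52-\kappa\ln(2\theta)\ge2+\frac\kappa2\ln\frac e{8\kappa}. \tag{7}$$

Put $x=\max\{1/2,r_2/\theta\}$ and $y=\max\{1/2,1/r_3\}$. By convexity in $r_1$ and in $r_4$,

$$\sum_jc_jw_j\le\Big(\frac{r_1}{2\theta}+\frac{r_2}{\theta r_1}\Big)+w_3+\Big(\frac{r_4}{\theta r_3}+\frac1{2r_4}\Big)\le x+w_3+y+\frac2\theta,$$

where $w_3=\min\{1,r_3/(2r_2)\}$. If $y=1/2$, then $x+w_3\le x+1/(2x)\le3/2$. Likewise, if $x=1/2$, then $y+w_3\le3/2$. If both exceed $1/2$, then $w_3\le2/\theta$. In every case $\sum_jc_jw_j\le2+4/\theta$. Since $\theta$ grows exponentially in $1/\kappa$, this contradicts (7) for small $\kappa$. $\square$

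## Hardness of stochastic optimization

So far, $\theta^*$ only describes the limit of one rounding method. We now turn any example on which that method fails into an NP-hardness proof. We use the following result.

**Lemma 3** (Guruswami and Lee (2018)). *Fix integers $Q,k\ge2$ and any $\zeta>0$. Given a $Qk$-uniform hypergraph on a vertex set $V$, it is NP-hard to distinguish these cases.*

- *YES: Some $k$-coloring of $V$ has every color appearing at least $Q-1$ times in every hyperedge.*
- *NO: Every set of at least $\zeta|V|$ vertices contains a hyperedge.*

Fix $1<\theta_0<\theta<\theta^*$. We will rule out the ratio $\theta_0^{T+1}$.

**The gadget:** Since $\theta$ is not admissible, some $(m,c,z)$ violates (5) for all levels. By scaling and continuity, we may assume that $c\in(0,1]^m$ is rational and that $z_j=\Lambda k_j/k$ for integers $0\le k_j\le k$ with $k\ge2$. Let

$$b=\kappa\sum_jc_jz_j=\frac uk\sum_jc_jk_j.$$

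By Lemma 2, there is a $\delta>0$ such that

$$\mathrm{cost}(w)<b+2\delta\quad\Longrightarrow\quad\Delta_J(w)>\theta^{|J|+1}\ \text{ for some interval }J. \tag{8}$$

Choose $\epsilon\in(0,1)$ with $\theta^{1-\epsilon}e^{-\epsilon(\Lambda+1)}>\theta_0$, and an integer $Q\ge(\Lambda+1)/\epsilon$. Put $\rho=\delta/(b+2\delta)$, and take a hypergraph from Lemma 3 with $\zeta=\rho/m^2$. All these parameters are constants.

**Blocks:** Give each vertex $v$ a block of consecutive ages $(v,0),\dots,(v,m+1)$. For $1\le j\le m$, age $(v,j)$ has $L=1-c_j$ and $U=L+uc_j$. Every other age has $L=U=0$. An allocation thus consists of a vector $w_v\in[1-u,1]^m$ for each $v$.

**Tours:** Fix a cyclic order $v_1,\dots,v_{Qk}$ on each hyperedge. A hyperedge and an interval $J=[a,a']\subseteq[1,m]$ define a *tour*, the periodic walk

$$(v_1,a),\dots,(v_1,a'+1),\ (v_2,a),\dots,(v_2,a'+1),\ \dots$$

An aging step out of $(v,j)$ has weight $c_jw_{v,j}$. A *jump* between blocks has a fixed rational weight $R_J\ge1$, chosen so that

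$$1\le R_J\prod_{j\in J}c_je^{-z_j}\le e^{1/Q}.$$

A pass through block $v$, including the jump out, therefore takes $|J|+1$ steps and has weight between $\Delta_J(w_v)$ and $e^{1/Q}\Delta_J(w_v)$. Let $\Xi$ be the set of tours, and let $P_\xi(t)$ be the product of the first $t$ weights of tour $\xi$.

**Lemma 4.** *There is an integer $C$, independent of the hypergraph, such that:*

1. *In the YES case, some allocation of cost at most $b|V|$ has $P_\xi(t)\le Ce^{\epsilon t}$ for all $\xi$ and $t$.*
2. *In the NO case, every allocation of cost at most $(b+\delta)|V|$ has a tour $\xi$ with $P_\xi(t)\ge\theta^t/C$ for all $t$.*
3. *In either case, $P_\xi(t)\ge e^{-\Lambda t}/C$ for every allocation and all $\xi$ and $t$.*

*Proof.* Step weights lie between two positive constants, and each period has at most $Qk(m+1)$ steps. So it suffices to consider whole periods, with $C$ absorbing the remainder.

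(1) Let $\chi:V\to\mathbb Z_k$ be the coloring. For a shift $s\in\mathbb Z_k$, set $w_{v,j}=1-u$ if $((\chi(v)+s)\bmod k)<k_j$, and $w_{v,j}=1$ otherwise. The cost averaged over $s$ is $b|V|$, so some shift costs at most that. In each hyperedge, position $j$ is treated in at least $(Q-1)k_j$ blocks. A period has $Qk(|J|+1)$ steps, and its weight is at most

$$e^k\prod_{j\in J}e^{Qkz_j}(1-u)^{(Q-1)k_j}=e^k\prod_{j\in J}e^{kz_j}\le e^{k(1+\Lambda|J|)}\le e^{\epsilon Qk(|J|+1)}.$$

(2) By Markov's inequality, at least $\rho|V|$ blocks cost less than $b+2\delta$. Each has an interval as in (8). At least $\rho|V|/m^2$ of them share the same interval $J$, and these vertices contain a hyperedge. On the corresponding tour, every pass has weight above $\theta^{|J|+1}$.

(3) Every pass has weight at least $(1-u)^{|J|}$. $\square$

**Theorem 3.** *For every $u$ and $1<\theta_0<\theta^*(u)$, the stochastic problem is NP-hard to approximate within $\theta_0^{T+1}$. This holds even if the population is constant, all parameters are time-invariant, only $\beta$ and $I^0$ are uncertain, and $T=O(\log n)$.*

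*Proof.* Place the blocks in a row, each followed by $T$ padding ages. Set $\mu=d=0$ and $\tilde I=0$, and let all $S_j^t$ and $N_j^t$ equal the same number $N_0$. The budget is $b|V|$.

A scenario is a uniformly random tour $\xi$. It starts with one infected agent at the tour's first age. For each jump of the tour from an age $i$ to an age $j$, it sets $\beta_{j-1,i}=R_J$. All other entries of $\beta$ are zero.

A path in this scenario can leave the tour only by aging past the end of a pass. After that its step weights are at most $1$, and the padding prevents it from transmitting again. Therefore

$$P_\xi(t)\le\sum_jI_j^t\le\sum_{s=0}^tP_\xi(s).$$

By Lemma 4, $\mathrm{OPT}\le C(T+1)^2e^{\epsilon T}$ in the YES case, and $\mathrm{OPT}\ge\theta^T/(C|\Xi|)$ in the NO case. We have $\theta e^{-\epsilon}>\theta_0$ and $|\Xi|\le m^2|V|^{Qk}$. So for some $T=O(\log|V|)$, the second bound exceeds the first by a factor of more than $10\,\theta_0^{T+1}$. $\square$

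## Hardness with known parameters

Migration can play the role of uncertainty. An influx of susceptible agents dilutes a cohort's prevalence, which switches off transmission from that cohort. We use this to run different tours at different times.

**Theorem 4.** *For every $u$ and $1<\theta_0<\theta^*(u)$, the deterministic problem with time-varying births and migration is NP-hard to approximate within $\theta_0^{T+1}$.*

*Proof.* We first construct a function $\Pi$ with the required gap, and then realize it as a burden.

**The gap.** Take a prime $p=O(|\Xi|)$ with $p\ge2|\Xi|/(\rho\epsilon)$. Choose a map $\tau:\mathbb F_p\to\Xi$ under which each tour has at least $p/(2|\Xi|)$ preimages. Make one copy of all the blocks for each $s\in\mathbb F_p$, and set $K=bp|V|$.

There are $p^2$ *epochs*, indexed by $(x,y)\in\mathbb F_p^2$. In epoch $(x,y)$, copy $s$ runs the tour $\tau(x+ys)$ for $\ell$ steps. Writing $P^s$ for tour weights in copy $s$, define

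$$\Pi=\prod_{(x,y)}\ \sum_sP^s_{\tau(x+ys)}(\ell).$$

In the YES case, using Lemma 4(1) in every copy gives $\Pi\le(pCe^{\epsilon\ell})^{p^2}$.

In the NO case, consider any feasible allocation. At least $\rho p$ copies cost at most $(b+\delta)|V|$. In each of these, fix a tour given by Lemma 4(2). Let $Z$ count the copies which run their fixed tour in a uniformly random epoch. Then $Z$ is a sum of pairwise independent indicators, as in two-point sampling (Chor and Goldreich 1989), and $\mathbb EZ\ge\rho p/(2|\Xi|)\ge1/\epsilon$. Chebyshev's inequality gives $\Pr[Z=0]\le\epsilon$. Applying Lemma 4(3) to the epochs with $Z=0$, we get

$$\Pi\ge\big(\theta^{(1-\epsilon)\ell}e^{-\epsilon\Lambda\ell}/C\big)^{p^2}.$$

Set $T=p^2(\ell+2)+1$, so that $T+1\le p^2(\ell+3)$. By the choice of $\epsilon$, some $\ell=O(\log p)$ makes the gap between the two cases larger than $10\,\theta_0^{T+1}$.

**Contacts.** Place ages $1,2,3$ before all the blocks, and call age $3$ the *hub*. Set $\mu=d=0$, $\tilde I=0$ and $S=N$. In terms of the prevalence $\pi_j^t=I_j^t/N_j^t$, recurrence (1) reads

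$$\pi_j^{t+1}=g_j^{t+1}\Big((1-\nu_{j-1})\pi_{j-1}^t+\sum_i\beta_{j-1,i}\,\pi_i^t\Big),\qquad g_j^{t+1}=\frac{N_{j-1}^t}{N_j^{t+1}}.$$

Susceptible immigration can realize any values $g_j^t\in(0,1]$.

Let $B=\max_JR_J$. An *arc* $i\to j$ means $\beta_{j-1,i}=B$, and all other entries of $\beta$ are zero. Call a block age $(v,j)$ *inner* if $j\ge1$. We create arcs

- in both directions between the hub and every inner age,
- in both directions between inner ages in different blocks of the same copy, and
- from the hub to age $2$.

**Migration.** Number the epochs $h=0,\dots,p^2-1$. The hub is *open* at times $0,\ \ell+2,\ \dots,\ p^2(\ell+2)=T-1$. At time $h(\ell+2)+1+t$, for $0\le t\le\ell$, each copy has one open age: the one that its tour for epoch $h$ reaches after $t$ steps.

At open ages, set $g=1/B$ at the hub and at the start of a tour, $g=1$ after an aging step, and $g=R_J/B$ after a jump. Everywhere else, set

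$$g=\eta:=\Big(\frac{1-u}{CB(n+1)}\Big)^T.$$

Consider paths from the hub at time $0$ to the hub at time $T-1$. No arc stays within a block or joins two copies, and aging out of a block or the hub leads to an age that is never open. So a path through open ages chooses one copy in each epoch and follows its tour, with exactly the tour's weight. These paths sum to $\Pi$.

There are at most $(n+1)^T$ other paths, each of weight at most $\eta B^T$. Their total is at most $((1-u)/C)^T$, which is at most $\Pi$ by Lemma 4(3).

**The burden.** Start with $N_0$ agents in every group and one infected agent, at the hub. Then $\Pi\le N_0\pi_3^{T-1}\le2\Pi$. Taking $N_0=\lceil 2T((n+1)B)^T\rceil$ keeps every prevalence at most $1/(2T)$.

Every newborn cohort has size $N_0$, except that the cohort born at time $T-1$ has size $W$. Then $I_2^T=WB\pi_3^{T-1}$. The other terms of $F$ sum to at most $nTN_0\eta^{-T}$, whatever the value of $W$. So a sufficiently large $W$, of polynomial bit length, ensures that every allocation satisfies

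$$\Pi\le\frac{N_0}{WB}F\le3\Pi.$$

The instance has polynomial size, and the gap in $F$ exceeds $3\,\theta_0^{T+1}$. $\square$

**Depletion of susceptibles:** Both lower bounds persist under the nonlinear dynamics $S=N-I$. For a large enough $N_0$, either construction has prevalence at most $1/(2T)$. Depletion then multiplies each transmission step by a factor in $[1-\frac1{2T},1]$. This changes $F$ by a factor of at most $2$, which both gaps absorb.

## Comparison of guarantees

Table 1 compares the base of the exponent in each bound on $F/\mathrm{OPT}$. Let $F_0$ be the status quo burden. DOMO's guarantee gives $F\le(1-\frac1e)\,\mathrm{OPT}+(\frac1e+\epsilon)F_0$, and $F_0/\mathrm{OPT}$ can be of order $(1-u)^{-T}$.

| $u$ | DOMO's guarantee, $1/(1-u)$ | Chord relaxation, $\sigma$ | Optimal, $\theta^*$ |
|---|---|---|---|
| 0.50 | 2 | 1.0615 | 1.0597 |
| 0.75 | 4 | 1.264 | 1.236 |
| 0.90 | 10 | 1.857 | 1.648 |
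| 0.95 | 20 | 2.732 | 2.113 |

Table 1: Approximation factor per time step.

The advantage over the chord relaxation matters mainly for strong interventions. For weak ones, both methods are nearly exact. The tuberculosis instance of Wilder et al. has $L_j\le0.13$ and $U=1.05L$, so $u=0.0075$ suffices. At $T=25$, Theorem 1 then certifies a burden within $0.02\%$ of optimal on any listed set of scenarios.

## Conclusion and additional related work

We determine the best exponential rate at which disease burden can be efficiently approximated in the linear, age-structured MCF-SIS model, assuming P ≠ NP. The hard instances are worst-case constructions. They have many age groups, and those of Theorem 4 have exponentially large cohorts. We leave open a closed form for $\theta^*$ when $u>0.95$, and the optimal rate when parameters are both known and time-invariant.

Colaneri et al. (2014) prove convexity for continuous-time positive systems whose controls act on the diagonal. In our setting, aging moves the controls off the diagonal. Barman, Fawzi, and Fermé (2021) find tight constants for maximizing concave coverage, the analogue of cases averted. Those constants do not determine the ratio for the burden that remains. Converting a gap example for a relaxation into a hardness proof follows the philosophy of Raghavendra (2008), whose reductions start from Unique Games. Here, rainbow coloring is enough, because a single neglected tour grows exponentially and comes to dominate the burden.

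## References

Barman, S.; Fawzi, O.; and Fermé, P. 2021. Tight approximation guarantees for concave coverage problems. In *STACS*. arXiv:2010.00970.

Chor, B., and Goldreich, O. 1989. On the power of two-point based sampling. *Journal of Complexity* 5(1).

Colaneri, P.; Middleton, R.; Chen, Z.; Caporale, D.; and Blanchini, F. 2014. Convexity of the cost functional in an optimal control problem for a class of positive switched systems. *Automatica* 50(4).

Falk, J. E., and Soland, R. M. 1969. An algorithm for separable nonconvex programming problems. *Management Science* 15(9).

Guruswami, V., and Lee, E. 2018. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica* 38(3). Also ECCC TR14-043.

Lindley, D. V. 1952. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society* 48(2).

Madow, W. G. 1949. On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20(3).

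Preciado, V. M.; Zargham, M.; Enyioha, C.; Jadbabaie, A.; and Pappas, G. J. 2014. Optimal resource allocation for network protection against spreading processes. *IEEE Transactions on Control of Network Systems* 1(1).

Raghavendra, P. 2008. Optimal algorithms and inapproximability results for every CSP? In *STOC*.

Specht, W. 1960. Zur Theorie der elementaren Mittel. *Mathematische Zeitschrift* 74.

Wilder, B.; Suen, S.-C.; and Tambe, M. 2018. Preventing infectious disease in dynamic populations under uncertainty. In *AAAI*.

Zhao, C.; Ogura, M.; and Sugimoto, K. 2020. Finite-time control of discrete-time positive linear systems via convex optimization. arXiv:2008.01024.
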